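\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{stat}[theorem]{Proposition}
\newcommand{\D}{\mathscr{D}}
\newcommand{\Sg}{\mathscr{S}}

\begin{document}
\title{\textbf{The Exact Order of Overshooting in Stable
Desynchronized Systems with at Least Four Components}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear systems are considered whose $N$ scalar components are updated one
at a time, in an arbitrary order, by the rows of an irreducible matrix $A$.
Suppose that the system is Lyapunov absolutely stable, that
$\|(A-I)^{-1}\|\le K$ in the $\ell_1$ norm, and that the nonzero
off-diagonal entries of $A$ have moduli at least $b$, where $0<b\le1/2$.
Kozyakin and Pokrovskii bounded the overshooting of such a system by
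$N2^NKb^{1-N}$. We show that for $N\ge4$ and $K\ge6$ the worst overshooting
equals $Kb^{2-N}$ up to absolute constant factors. For fixed $K$ and small
$b$ this is less than the worst-case bound supplied by the
quasi-controllability measure of any order. For systems coupled in a ring,
with $N\ge3$ and $K\ge2$ fixed, we also find the exact exponent of $1/b$;
it is $N-2\sqrt N+O(1)$.
\end{abstract}

\section*{Introduction}

In parallel computation, in networked control and in relaxation methods,
the components of a state vector are often updated one at a time, in an
order that nobody controls. Such systems are called desynchronized, or
asynchronous \cite{AKKK,CM}. Even if a system is stable under every order
of updates, its state may become very large on the way. The greatest ratio
$\chi$ of the norm of the state to the norm of the initial state is called
the overshooting measure.

Kozyakin and Pokrovskii \cite{KP} proved that $\chi$ is at most the
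reciprocal of a quasi-controllability measure. For a stable desynchronized
system with an irreducible $N\times N$ matrix $A=(a_{ij})$ and invertible
$A-I$ they deduced that, in the $\ell_1$ norm,
$$
\chi\le\frac1{\alpha\beta^{N-1}},\qquad
\alpha=\frac1{2N\|(A-I)^{-1}\|},\quad
\beta=\frac12\min\{|a_{ij}|:i\ne j,\ a_{ij}\ne0\}.
$$
If $\|(A-I)^{-1}\|\le K$ and $2\beta\ge b$, this gives
$\chi\le N2^NKb^{1-N}$. These systems and their measure are treated again
in \cite{KKP1,KKP2,K}. We know of no later improvement of the bound and of
no published study of its sharpness.

Mechanisms that produce large peaks are known in neighbouring settings. An
example going back to Hammarling and Wilkinson \cite[Chapter~17]{H} shows
huge transients of over-relaxation, in one fixed order, for a well
conditioned triangular matrix. Resonance between the diagonal blocks of a
reducible family of matrices can make trajectories unbounded \cite{CMS,PJ}.
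The simplest irreducible system with a similar resonance has the update
rules
$$
x_1\leftarrow-(1-\delta)x_1+x_2,\qquad
x_2\leftarrow-\delta^2x_1-(1-\delta)x_2,\qquad 0<\delta<1.
$$
It is stable, because the rectangle $|x_1|\le1/\delta$, $|x_2|\le1$ is
invariant, and $\|(A-I)^{-1}\|\le3/2$. Start at $(0,1)$ and use the rules
alternately. The signs then alternate, and the numbers $u=\delta|x_1|$,
$w=|x_2|$ obey $u\leftarrow(1-\delta)u+\delta w$,
$w\leftarrow(1-\delta)w+\delta u$. Both tend to $1/(2-\delta)$. So a weak
coupling $b=\delta^2$ permits a peak of order $b^{-1/2}$.

How much can $N$ components gain from weak couplings, and does this gain
really multiply with the gain from a large $K$? We answer both questions.
For $N\ge4$, $K\ge6$ and $b\le1/2$ the worst overshooting lies between
$\frac1{24}Kb^{2-N}$ and $CKb^{2-N}$, where $C$ is an absolute constant.
Thus the bound of \cite{KP} can be divided by a quantity of order $N2^N/b$,
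and by no more.

The upper bound needs a new argument, since the reciprocal of the
quasi-controllability measure can be as large as $b^{1-N}$ with $K$ fixed.
We show that a higher peak would force a resonance, and that this resonance
could be used to amplify the returning signal until stability is lost.

\section{Stable desynchronized systems}

Here we collect the operations that can be imitated by choosing the order
of updates, and then construct systems with high peaks.

\subsection{Definitions and basic properties}

We use the norm $\|x\|=\sum|x_i|$ in $\mathbb R^N$, the induced matrix
norm, and the standard basis $e_1,\dots,e_N$. For a real matrix $A$ put
$B=A-I$ and $A_i=I+e_ie_i^TB$. The desynchronized system is
\begin{equation}\label{sys}
x(n+1)=A_{i(n)}x(n),\qquad i(n)\in\{1,\dots,N\}.
\end{equation}
An update of the component $i$ adds to $x_i$ the \emph{residual} $(Bx)_i$.
We call $A$ \emph{stable} if \eqref{sys} is Lyapunov absolutely stable,
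that is, if the products of the $A_i$ are bounded. The supremum of their
norms, the empty product included, is $\chi(A)$.

The quasi-controllability measure $\sigma_p(A)$ is the largest $t$ such
that, for every unit vector $x$, the ball of radius $t$ lies in the
absolute convex hull of the vectors $Rx$, where $R$ is a product of at most
$p$ factors. Put $\sigma_\infty=\sup_p\sigma_p$. The main theorem of
\cite{KP} gives $\chi(A)\le\sigma_\infty^{-1}(A)$ for stable irreducible
$A$ with invertible $B$.

The graph of $A$ has an arc $l\to k$ of weight $a_{kl}$ whenever $k\ne l$
and $a_{kl}\ne0$. The matrix is irreducible if this graph is strongly
connected. Let $d(i,j)$ be the number of arcs in a shortest path from $i$
to $j$. Throughout, $K\ge1$ and $0<b\le1/2$. Denote by $\D_N(K,b)$ the
class of stable irreducible $N\times N$ matrices with $\|B^{-1}\|\le K$
whose arcs all have weights of modulus at least $b$.

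In the rest of this subsection $A$ is stable, $B$ is invertible and
$G=B^{-1}$. Let $\Sg$ be the closed absolute convex hull of all products of
the $A_i$. It is a compact semigroup, so the eigenvalues of its elements
have moduli at most $1$, and
$$
\chi(A)=\max\{\|Re_j\|:R\in\Sg,\ 1\le j\le N\}.
$$
The hulls of the products of at most $p$ factors converge to $\Sg$ in the
Hausdorff metric. Hence $\sigma_\infty(A)$ is the largest $t$ such that
$te_j\in\Sg x$ for all $j$ and all unit vectors $x$.

\begin{lemma}\label{ops}
The semigroup $\Sg$ contains:

{\rm(a)} the maps $x\mapsto\frac12(Bx)_ie_i$;

{\rm(b)} for each set $J$ of indices, a projection $P_J$ which sends $x$ to
the unique vector that agrees with $x$ outside $J$ and has zero residuals
in $J$;

{\rm(c)} the matrices $\eta((1+\eta)I+T)^{-1}$ with $T\in\Sg$ and $\eta>0$.
\end{lemma}

\begin{proof}
The map in (a) is $(A_i-I)/2$. In (b) put $P_\varnothing=I$. For nonempty
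$J$ the matrix $T=|J|^{-1}\sum_{i\in J}A_i$ has bounded powers. By the mean
ergodic theorem their averages converge to the projection onto $\ker(T-I)$
along the range of $T-I$. The kernel consists of the vectors with zero
residuals in $J$. Since $B$ is invertible, the range is spanned by the
$e_i$, $i\in J$. Finally, the matrix in (c) is
$\sum_{n\ge0}\eta(1+\eta)^{-n-1}(-T)^n$, and the coefficients sum to $1$.
\end{proof}

In particular, $G_{ii}\ne0$, and for $J=\{l:l\ne i\}$ we have
\begin{equation}\label{allbut}
P_Jx=\frac{x_i}{G_{ii}}\,Ge_i .
\end{equation}

The number $a_{ii}$ is an eigenvalue of $A_i$, and $a_{ii}\ne1$ by the
uniqueness in (b). If $0<a_{ii}<1$, divide the $i$th row of $B$ by
$1-a_{ii}$. This replaces $A_i$ by $P_{\{i\}}$. Since
$A_i=a_{ii}I+(1-a_{ii})P_{\{i\}}$, the semigroup $\Sg$ does not change, and
neither do $\chi$ and $\sigma_\infty$. The graph stays the same, its
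weights do not decrease in modulus, and $\|B^{-1}\|$ does not increase. In
proving upper bounds for $\chi$ and $\sigma_\infty^{-1}$ we may therefore
suppose that $A$ is \emph{normalized}:
$$
B_{ii}=-2+\delta_i,\qquad 0\le\delta_i\le1 .
$$
Introduce the gains from the component $j$ to the component $i$:
$$
\rho_{ij}=\max_{R\in\Sg}|(BRe_j)_i|,\qquad
\xi_{ij}=\max_{R\in\Sg}|(Re_j)_i| .
$$

\begin{lemma}\label{gains}
Let $A$ be normalized.

{\rm(a)} We have $\frac12\rho_{ij}e_i\in\Sg e_j$ and
$\rho_{ij}\rho_{ji}\le4$.

{\rm(b)} If $\pi$ is the product of the weights along a shortest path from
$i$ to $j$, then $\rho_{ji}\ge|\pi|$, and so $\rho_{ij}\le4/|\pi|$.

{\rm(c)} We have $\rho_{ij}\le2\xi_{ij}$ and
$\xi_{ij}\le|G_{ii}|\rho_{ij}$.

{\rm(d)} Let $i\ne j$. Suppose that on all trajectories starting at $e_j$
every update of $x_i$ has the form $x_i\leftarrow-(1-\delta_i)x_i+u$ with
$|u|\le U$. Then $\delta_i\rho_{ij}\le2U$.

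{\rm(e)} The matrix $A^T$ is stable, and its gains are
$\rho'_{ij}=\rho_{ji}$.
\end{lemma}

\begin{proof}
(a) The inclusion follows from Lemma~\ref{ops}(a). Used twice, it shows
that $\rho_{ij}\rho_{ji}/4$ is an eigenvalue of an element of $\Sg$.

(b) For $i=j$ we have $\rho_{jj}\ge|B_{jj}|\ge1$. Otherwise start at $e_i$
and update the interior vertices of the path in order. The path has no
shortcuts, so the residual at $j$ becomes $\pi$.

(c) A residual is the difference of two successive values of a component.
The second inequality follows from \eqref{allbut}.

(d) The number $\xi_{ij}$ is the supremum of $|x_i|$ over these
trajectories. Each value of $x_i$ is zero or results from an update. Hence
$\xi_{ij}\le(1-\delta_i)\xi_{ij}+U$, and (c) applies.

(e) The update matrices of $A^T$ are $(BA_iB^{-1})^T$. Its semigroup thus
consists of the matrices $R'=(BRB^{-1})^T$, $R\in\Sg$, and
$B^TR'=(BR)^T$.
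\end{proof}

\subsection{Two examples}

Let $n\ge3$, $1\le L\le1/b$ and $\delta=2b^{n-2}/L$, so that $\delta\le1$.
Consider the system with the update rules
\begin{equation}\label{ex1}
\begin{aligned}
x_1&\leftarrow-(1-\delta)x_1+x_n,\\
x_k&\leftarrow bx_{k-1}\qquad(2\le k\le n-2),\\
x_{n-1}&\leftarrow bx_{n-2}+\tfrac12Lx_n,\\
x_n&\leftarrow L^{-1}x_{n-1}-x_n .
\end{aligned}
\end{equation}
The component $x_n$ can oscillate forever and drive $x_1$. The signal can
return to $x_n$ only through an update of $x_{n-1}$, and that update damps
the oscillation.

\begin{stat}\label{first}
The matrix of \eqref{ex1} belongs to $\D_n(L+5,b)$, and its overshooting
measure is at least $\frac12Lb^{2-n}$.
\end{stat}

\begin{proof}
The graph is strongly connected, and the weights $1$, $b$, $L/2$, $1/L$ are
at least $b$. Consider the bounded neighbourhood of zero
\begin{equation}\label{box}
|x_k|\le b^{k-1}/\delta\quad(1\le k\le n-2),\qquad
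|x_n|\le1,\qquad |x_{n-1}/L-x_n|\le1 .
\end{equation}
The first two rules clearly preserve it. After the third rule,
$x_{n-1}/L-x_n$ equals $bx_{n-2}/L-x_n/2$, which has modulus at most
$\frac12+\frac12$. The last rule interchanges $x_n$ and $x_{n-1}/L-x_n$. So
\eqref{box} is invariant, and the system is stable.

Let $r=Bx$. The first $n-2$ rows give $|x_1|\le|x_n|+|r_1|$ and
$|x_{n-2}|\le|x_n|+\sum_{k\le n-2}|r_k|$. The last two give
$\frac32x_n=bx_{n-2}/L-r_{n-1}/L-r_n$. Consequently,
\begin{equation}\label{ends}
|x_n|\le\|r\|,\qquad |x_1|\le2\|r\| .
\end{equation}
For $s=\sum_{k<n}|x_k|$ the first $n-1$ rows give
$s\le s/2+(1+L/2)|x_n|+\|r\|$. Hence $\|x\|\le(L+5)\|r\|$.

Start at $e_n$ and never update $x_2,\dots,x_{n-1}$. Then an update of
$x_n$ only changes its sign. Updating $x_1$ first with $x_n=-1$ and then
with $x_n=1$ produces the contraction
\begin{equation}\label{pump}
x_1\leftarrow(1-\delta)^2x_1+2-\delta .
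\end{equation}
Its fixed point is $1/\delta=\frac12Lb^{2-n}$.
\end{proof}

One more component allows the system to accumulate these peaks. Let
$H\ge2$, add a component $x_0$, and write $z=x_1-x_0$. In \eqref{ex1}
replace $x_1$ by $z$ in the rule for $x_2$, and replace the first rule by
the two rules
\begin{equation}\label{ex2}
x_0\leftarrow(1-1/H)x_1,\qquad x_1\leftarrow x_0-(1-\delta)z+x_n .
\end{equation}

\begin{stat}\label{second}
The matrix of the enlarged system belongs to $\D_{n+1}(6H+L+5,b)$, and its
overshooting measure is at least $\frac12HLb^{2-n}$.
\end{stat}

\begin{proof}
The new arcs $1\to0$, $0\to1$, $0\to2$ have weights $1-1/H$, $2-\delta$,
$-b$, so the conditions on the graph hold. Between updates of $x_0$ the
vector $(z,x_2,\dots,x_n)$ obeys \eqref{ex1}. Impose \eqref{box} on this
vector, together with $|x_0|\le(H-1)/\delta$. Then $|x_1|\le H/\delta$.
After an update of $x_0$ we again have $|x_0|\le(H-1)/\delta$, and
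$|z|=|x_1|/H\le1/\delta$. This proves stability.

Let $r=Bx$. By the previous proof, $|z|\le2\|r\|$ and
$|z|+\sum_{k\ge2}|x_k|\le(L+5)\|r\|$. Since $r_0=z-x_1/H$, we get
$|x_1|\le3H\|r\|$. Together with $|x_0|\le|x_1|+|z|$ this gives
$\|x\|\le(6H+L+5)\|r\|$.

Start at $e_n$ and again leave $x_2,\dots,x_{n-1}$ at zero. Use
\eqref{pump} to bring $z$ as close to $1/\delta$ as we wish, update $x_0$,
and repeat. This imitates, with any accuracy, the contraction
$x_0\leftarrow(1-1/H)(x_0+1/\delta)$, whose fixed point is $(H-1)/\delta$.
Hence $x_1=x_0+z$ comes arbitrarily close to $H/\delta$.
\end{proof}

\section{The exact order of the peak effect}

We now show that these examples are the worst possible up to an absolute
factor. We also locate the losses in the estimate of \cite{KP}.

\subsection{Two-sided estimate of the overshooting measure}

\begin{theorem}\label{main}
Let $K\ge1$ and $0<b\le1/2$.

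{\rm(a)} There is an absolute constant $C$ such that
$$
\chi(A)\le CKb^{2-N}
$$
for all $N\ge3$ and all $A\in\D_N(K,b)$.

{\rm(b)} Let $K\ge6$. If $N\ge4$, or if $N=3$ and $K\le12/b$, then some
$A\in\D_N(K,b)$ has
$$
\chi(A)\ge\tfrac1{24}Kb^{2-N}.
$$
\end{theorem}

Before the proof we discuss the statement. In the notation of \cite{KP},
the order found is $(N\alpha)^{-1}(2\beta)^{2-N}$. The example in the
Introduction shows that (a) fails for $N=2$. For $N=3$ and $K>12/b$ we do
not determine the exact order. For large $K$ our examples have one large
entry, namely $L/2$. But Proposition~\ref{first} with $L=1$ gives a peak
$\frac12b^{2-N}$ with all $|a_{ij}|\le1$ and $\|(A-I)^{-1}\|\le6$. So the
exponent $N-2$ cannot be lowered even for bounded, well conditionedmatrices.

The next theorem shows how much the inequality $\chi\le\sigma_p^{-1}$ can
give.

\begin{theorem}\label{measure}
Let $N\ge3$, $K\ge1$ and $0<b\le1/2$.

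{\rm(a)} Every $A\in\D_N(K,b)$ satisfies
$\sigma_\infty^{-1}(A)\le8Kb^{2-N}+4b^{1-N}$.

{\rm(b)} If $6\le K\le3b^{-N}$, then some $A\in\D_N(K,b)$ satisfies
$$
\sigma_p^{-1}(A)\ge\max\{1,K/(6p)\}\,b^{1-N}\qquad\text{for all }p\ge1 .
$$
\end{theorem}

In the range of (b), the order $Kb^{1-N}$ of \cite{KP} is therefore correct
for $\sigma_p^{-1}$ when $N$ and $p\ge N$ are fixed. Letting $p$ grow helps
only in part. For $N\ge4$ and $K\ge6$ the largest value of
$\sigma_\infty^{-1}$ on $\D_N(K,b)$ is $Kb^{2-N}+b^{1-N}$ up to absolute
factors. The lower bound here follows from Theorem~\ref{main}(b), the
inequality $\chi\le\sigma_\infty^{-1}$, and Theorem~\ref{measure}(b) with
$K=6$. So the measure misses the true order of the overshooting whenever
$Kb$ is small.

\subsection{Proof of Theorems \ref{main} and \ref{measure}}

We begin with the lower bounds. If $6\le K\le12/b$, use
Proposition~\ref{first} with $n=N$ and $L=\max\{1,K/12\}$. Then
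$L+5\le K$. If $K>12/b$ and $N\ge4$, use Proposition~\ref{second} with
$n=N-1$, $L=1/b$ and $H=K/12$. Then $K>24$, so $H\ge2$ and $6H+L+5\le K$.
This proves Theorem~\ref{main}(b).

For Theorem~\ref{measure}(b) put $t=6/K$, so that $2b^N\le t\le1$, and take
the rules
$$
x_1\leftarrow(1-t)x_1+bx_N,\qquad x_k\leftarrow bx_{k-1}\quad(2\le k\le N).
$$
If $r=Bx$, then $t|x_1|\le b^N|x_1|+\|r\|$ and
$\|x\|\le2(|x_1|+\|r\|)$. Hence $\|B^{-1}\|\le6/t=K$. The update matrices
are nonnegative. For $v=(1,b,\dots,b^{N-1})^T$ and any product $R$ of at
most $p$ of them, $(1-t)^pv\le Rv\le v$ componentwise. So the system is
stable, and
$$
|(BRv)_N|\le\min\{1,pt\}\,b^{N-1}.
$$
Since $(Be_N)_N=-1$ and $\|v\|\ge1$, the right-hand side bounds
$\sigma_p(A)$, as required.

We turn to the upper bounds. Let $A\in\D_N(K,b)$ be normalized. Fix $j$,
and choose $i$ with the greatest distance $d(i,j)$. The $k$th smallest of
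the distances to $j$ is at most $k-1$, and so
\begin{equation}\label{sum}
\sum_{l\ne i}b^{-d(l,j)}\le2b^{2-N}.
\end{equation}
For every vector $x$ we have $x=P_{\{i\}}x+B_{ii}^{-1}(Bx)_ie_i$. Therefore
\begin{equation}\label{split}
\|x\|\le K\sum_{l\ne i}|(BP_{\{i\}}x)_l|+|(Bx)_i| .
\end{equation}

First let $\|x\|=1$, and let $t$ be the largest number with
$te_j\in\Sg x$. As in \cite{KP}, we isolate a residual and carry it along a
path. By Lemmas~\ref{ops}(a) and \ref{gains}(a),(b), every $x'\in\Sg x$
satisfies $|(Bx')_l|\le4t/\rho_{jl}\le4tb^{-d(l,j)}$. Now \eqref{sum} and
\eqref{split} give $1\le t(8Kb^{2-N}+4b^{1-N})$. This proves
Theorem~\ref{measure}(a).

Next let $x\in\Sg e_j$. By Lemma~\ref{gains}(b), \eqref{sum} and
\eqref{split},
$$
\|x\|\le8Kb^{2-N}+\rho_{ij}.
$$
If $d(i,j)\le N-2$, then $\rho_{ij}\le4b^{2-N}$ and we are done. Otherwise
a shortest path from $i$ to $j$ visits every vertex. Number the vertices
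along it, so that $i=1$ and $j=N$. The absence of shortcuts means that
$B_{kl}=0$ for $k>l+1$. Theorem~\ref{main}(a) is thus reduced to the
following lemma.

\begin{lemma}\label{key}
Let $N\ge3$ and let $A$ be stable and normalized, with $B_{kl}=0$ for
$k>l+1$. Suppose that the numbers $c_k=B_{k+1,k}$ have moduli at least $b$,
that $B$ is invertible, and that the entries of $G=B^{-1}$ have moduli at
most $K$. Then $\rho_{1N}\le C_0Kb^{2-N}$, where $C_0$ is an absolute
constant.
\end{lemma}

\begin{proof}
Transpose $A$ and reverse the numbering of the components. By
Lemma~\ref{gains}(e) this preserves the hypotheses and the value of
$\rho_{1N}$, while it interchanges $\delta_1$ and $\delta_N$. So we may
suppose that
\begin{equation}\label{order}
\delta_N\le\delta_1 .
\end{equation}
Write $\rho_k=\rho_{kN}$, $h=b^{3-N}$, $Z=Kb^{2-N}$, and
$$
\pi=c_2\cdots c_{N-1},\qquad \gamma=\max\{|\pi|,|G_{N2}|\},\qquad
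\varepsilon=K\max\{|c_1|,\dots,|c_{N-1}|,\gamma\}.
$$
Considering in turn each term of the last maximum, we find that
\begin{equation}\label{Z}
\frac{\varepsilon}{|c_1|\gamma}\le Z,\qquad\text{and in particular}\qquad
\frac K\gamma\le Z .
\end{equation}
Suppose that $\rho_1>C_0Z$, where $C_0$ is large. We shall deduce that
$\rho_1=O(Z)$. All constants implied by $O$ and $\asymp$ below are absolute
and independent of $C_0$, provided $C_0$ exceeds an absolute threshold. So
this will be a contradiction for a suitable $C_0$.

\medskip\noindent\emph{Step 1: all couplings on the path are weak.}
By Lemma~\ref{gains}(b), $\rho_1\le4/|c_1\pi|\le4b^{2-N}/|c_k|$ for each
$k$. Hence $K|c_k|\le4/C_0$. The first column of $GB=I$ and the last row of
$BG=I$ give
\begin{equation}\label{column}
\begin{gathered}
G_{11}B_{11}+G_{12}c_1=1,\qquad G_{k1}=-c_1G_{k2}/B_{11}\quad(k\ge2),\\
c_{N-1}G_{N-1,N}+B_{NN}G_{NN}=1 .
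\end{gathered}
\end{equation}
Thus $|G_{11}|$ and $|G_{NN}|$ lie in $[1/4,2]$, and by
Lemma~\ref{gains}(a),(c)
\begin{equation}\label{close}
\rho_k|v_N|\le8\qquad\text{for all }v\in\Sg e_k .
\end{equation}
Take $k=1$ and $v=Ge_1/G_{11}$, which is allowed by \eqref{allbut}. By
\eqref{column} we get $\rho_1|c_1G_{N2}|=O(1)$. As
$\rho_1|c_1|\ge C_0K$, this gives $K|G_{N2}|=O(1/C_0)$. Also
$|\pi|\le|c_2|$. Therefore $\varepsilon=O(1/C_0)$, and we may treat
$\varepsilon$ as small.

\medskip\noindent\emph{Step 2: the peak requires a resonance.}
By Lemma~\ref{gains}(b), $\sum_{k\ge3}\rho_k\le8h$. Let $x$ lie on a
trajectory starting at $e_N$. The vector $x'=P_{\{1\}}x$ belongs to
$\Sg e_N$ and has zero first residual, so $|x'_1|\le K(\rho_2+8h)$. The
update of $x_1$ is $x_1\leftarrow-(1-\delta_1)x_1-B_{11}x'_1$.
Lemma~\ref{gains}(d) gives
\begin{equation}\label{F1}
\delta_1\rho_1\le4K(\rho_2+8h).
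\end{equation}
In the same way, the components of $x''=P_{\{1,2\}}x$ have moduli at most
$8Kh$, and the update of $x_2$ is
$$
x_2\leftarrow-(1-\delta_2)x_2+c_1(x_1-x''_1)-B_{22}x''_2 .
$$
Here $|x_1|\le2\rho_1$ by Lemma~\ref{gains}(c), and
$Kh=bZ\le|c_1|\rho_1$. Hence $\delta_2\rho_2=O(|c_1|\rho_1)$. Multiplying
\eqref{F1} by $\delta_2/\rho_1$, we obtain
\begin{equation}\label{F2}
\delta_1\delta_2=O(K|c_1|)=O(\varepsilon).
\end{equation}

\medskip\noindent\emph{Step 3: reduction to three components.}
Let $J=\{3,\dots,N-1\}$, which may be empty, and let $E$ be the range of
$P_J$. Use $y=(x_1,x_2,x_N)^T$ as coordinates on $E$. The residuals of
$x\in E$ at $1,2,N$ form the vector $Fy$, where $F=\widehat G^{-1}$ and
$\widehat G$ is the submatrix of $G$ with rows and columns $1,2,N$. Since
$e_1\in E$, the first column of $F$ is $(B_{11},c_1,0)^T$.

The second column of $GB=I$ gives
$$
G_{11}B_{12}+G_{12}B_{22}+G_{13}c_2=0,\qquad
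G_{21}B_{12}+G_{22}B_{22}+G_{23}c_2=1 .
$$
The first equality shows that $B_{12}=O(K)$. By \eqref{column}, the second
then reads $G_{22}(B_{22}+O(\varepsilon))=1+O(\varepsilon)$. Using
\eqref{column} again, we have
$$
\begin{gathered}
G_{kk}=1/B_{kk}+O(\varepsilon)\qquad(k=1,2,N),\\
KG_{21}=O(\varepsilon),\qquad KG_{N2}=O(\varepsilon),\qquad
K^2G_{N1}=O(\varepsilon^2).
\end{gathered}
$$
Put $D=\operatorname{diag}(1,K,K^2)$. The matrix $D\widehat GD^{-1}$
differs by $O(\varepsilon)$ from an upper triangular matrix whose entries
have moduli at most $1$ and whose diagonal entries $1/B_{kk}$ lie in
$[-1,-1/2]$. Inverting it, we get
\begin{equation}\label{F}
\begin{gathered}
F_{12}=O(K),\qquad F_{23}=O(K),\qquad F_{13}=O(K^2),\\
F_{22}=B_{22}+O(\varepsilon),\qquad F_{33}=B_{NN}+O(\varepsilon).
\end{gathered}
\end{equation}
Moreover, $F_{32}G_{22}+F_{33}G_{N2}=0$, so $|F_{32}|\asymp|G_{N2}|$.

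\medskip\noindent\emph{Step 4: the resonance amplifies the returning
signal.}
If $|F_{32}|\le|\pi|$, put $W=A_{N-1}\cdots A_3$ and $\theta=\pi$. This
case includes $N=3$, where the product is empty. Otherwise put $W=I$ and
$\theta=0$. This choice rules out cancellation:
\begin{equation}\label{nocancel}
|F_{32}-(2+\eta)\theta|\asymp\gamma\qquad(0<\eta\le1).
\end{equation}
The matrix $T=P_JA_NWA_2A_1\in\Sg$ maps $E$ to itself. When it is applied
to $x\in E$, the increments of $x_1,x_2,x_N$ are
$$
u_1=(Fy)_1,\qquad u_2=(Fy)_2+c_1u_1,\qquad u_3=(Fy)_3+\theta u_2 .
$$
Indeed, the residuals in $J$ are initially zero. So if the components in
$J$ are updated, the increment of $x_k$, $k\in J$, is $c_{k-1}$ times that
of $x_{k-1}$. Put
$$
\Lambda=\begin{pmatrix}1&0&0\\-c_1&1&0\\0&-\theta&1\end{pmatrix},\qquad
M=(2+\eta)\Lambda+F .
$$
As in the classical analysis of over-relaxation \cite{Y}, $T$ acts on the
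coordinates $y$ as $I+\Lambda^{-1}F$, and $(1+\eta)I+T$ acts as
$\Lambda^{-1}M$. In particular, $M$ is invertible.

The vector $P_JA_NWA_2e_1$ lies in $E\cap\Sg e_1$, and its coordinates
$(1,c_1,c_1\theta)^T$ form the first column of $\Lambda^{-1}$. Apply to it
the matrix of Lemma~\ref{ops}(c). We obtain $v\in\Sg e_1$ whose coordinates
form the first column of $\eta M^{-1}$. Since $M_{31}=0$,
$$
|v_N|=\eta\,|M_{21}M_{32}|/|\det M| .
$$
Here $M_{21}=-(1+\eta)c_1$, and $|M_{32}|\asymp\gamma$ by
\eqref{nocancel}.

Repeat this argument on the subspace $\{x\in E:x_1=0\}$, with the matrix
$P_JA_NWA_2$ in place of $T$ and the vector $P_JA_NWe_2$, whose coordinates
are $(0,1,\theta)^T$. It gives $v'\in\Sg e_2$ with
$|v'_N|=\eta|M_{32}|/|\det M'|$, where $M'$ is the lower right $2\times2$
block of $M$. Now \eqref{close} yields
\begin{equation}\label{back}
\rho_1=O\Bigl(\frac{|\det M|}{\eta|c_1|\gamma}\Bigr),\qquad
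\rho_2=O\Bigl(\frac{|\det M'|}{\eta\gamma}\Bigr).
\end{equation}

\medskip\noindent\emph{Step 5: conclusion.}
Take $\eta=\max\{\delta_1,\varepsilon\}$. By \eqref{F2},
$\eta\delta_2=O(\varepsilon)$. With \eqref{order} and \eqref{F} this gives
$$
\begin{gathered}
M_{11}=O(\eta),\qquad M_{33}=O(\eta),\qquad
\eta M_{22}=O(\eta^2+\varepsilon),\\
M_{12}M_{21}=O(\varepsilon),\qquad M_{23}M_{32}=O(\varepsilon),\qquad
M_{13}M_{21}M_{32}=O(\varepsilon^2).
\end{gathered}
$$
Hence $\det M'=O(\eta^2+\varepsilon)$ and
$$
\det M=M_{11}\det M'-M_{12}M_{21}M_{33}+M_{13}M_{21}M_{32}
=O\bigl(\eta(\eta^2+\varepsilon)\bigr).
$$
If $\eta^2\le\varepsilon$, the first estimate in \eqref{back} and \eqref{Z}
give $\rho_1=O(Z)$. If $\eta^2>\varepsilon$, then
$\eta=\delta_1\ge\varepsilon\ge b$, and the second estimate in \eqref{back}
gives $\rho_2=O(\delta_1/\gamma)$. By \eqref{F1} and \eqref{Z},
$$
\rho_1=O(K/\gamma+Kh/\delta_1)=O(Z).
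$$
In both cases we have reached the required contradiction.
\end{proof}

\section{Systems coupled in a ring}

We close by showing that the exponent is sensitive to a single arc of the
graph. Call $A$ a \emph{ring} if its only arcs are
$1\to2\to\dots\to N\to1$. Put
$$
\nu_N=\max_{2\le k\le N-1}(N+1-k)\Bigl(1-\frac1k\Bigr).
$$

\begin{theorem}\label{ring}
Fix $N\ge3$ and $K\ge2$. For all sufficiently small $b$, the supremum of
$\chi(A)$ over the rings in $\D_N(K,b)$ equals $b^{-\nu_N}$ up to positive
factors that depend only on $N$ and $K$.
\end{theorem}

The Appendix contains the proof. The expression under the maximum equals
$N+2-k-(N+1)/k$. So $\nu_N=N-2\sqrt N+O(1)$, and $\nu_N<N-2$ for all
$N\ge4$. The graph of \eqref{ex1} is a ring with the one additional arc
$n\to n-1$. For $N\ge4$ and fixed $K$ it therefore has the fewest arcs with
which the exponent $N-2$ can be attained.

\appendix
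\section*{Appendix. Proof of Theorem \ref{ring}}

Here implied constants may depend on $N$ and $K$, and indices are read
modulo $N$. Let $A\in\D_N(K,b)$ be a normalized ring, with weights
$c_l=a_{l+1,l}$. We claim that
$$
\delta_1\cdots\delta_N\ge|c_1\cdots c_N| .
$$
Update each component once, either in the order $1,2,3,\dots,N$ or in the
order $2,1,3,\dots,N$. The eigenvector equations of the resulting product
are $(\lambda-a_{ll})x_l=\lambda^{s_l}c_{l-1}x_{l-1}$, where $s_l=1$ if
$l-1$ is updated before $l$, and $s_l=0$ otherwise. The sum $s$ of the
$s_l$ is $N-1$ for the first order and $N-2$ for the second. So for one of
the two orders, $\lambda=-1-\eta$ is an eigenvalue whenever $\eta>0$ and
$$
\prod_l(\eta+\delta_l)=(1+\eta)^s\prod_l|c_l| .
$$
If the claim were false, this equation would have a positive root, contrary
to stability. In particular, all $\delta_l$ are positive.

For $i\ne j$, Lemma~\ref{gains}(c),(d), applied to $A$ and to $A^T$, gives
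$$
\delta_i\rho_{ij}\le2K|c_{i-1}|\rho_{i-1,j},\qquad
\delta_j\rho_{ij}\le2K|c_j|\rho_{i,j+1}.
$$
Fix $1\le k\le N$, and put $\Pi=|c_1\cdots c_{k-1}|$ and
$\Delta=\delta_1\cdots\delta_k$. Let $\delta_m$ be the least of
$\delta_1,\dots,\delta_k$, so that $\delta_m\le\Delta^{1/k}$. By the claim,
$\Delta\ge\Pi b^{N+1-k}$. The two inequalities above lead from $\rho_{k1}$
to $\rho_{m1}$, and then to $\rho_{mm}\le2$. Thus
$$
\rho_{k1}=O(\Pi\delta_m/\Delta)=O(\Pi\Delta^{1/k-1})
=O\bigl(\Pi^{1/k}b^{-(N+1-k)(1-1/k)}\bigr).
$$
The vector $v=Ge_1/G_{11}\in\Sg e_1$ has $v_1=1$ and zero residuals at
$2,\dots,N$, so $|v_k|\ge2^{1-k}\Pi$. Its first residual is $1/G_{11}$, so
$|v_k|\le K\rho_{11}\le2K$. Hence $\Pi=O(1)$. For $k=1$ and $k=N$ the
exponent above is less than $1\le\nu_N$. Consequently
$\rho_{k1}=O(b^{-\nu_N})$ for all $k$, and by cyclic renumbering the same
holds for every $\rho_{ij}$. The upper bound follows from
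$\chi(A)\le K\max_j\sum_i\rho_{ij}$.

For the lower bound, choose $k$ attaining the maximum $\nu_N$, put
$\delta=b^{(N+1-k)/k}$, and take the rules
$$
\begin{aligned}
x_1&\leftarrow-(1-\delta)x_1+bx_N,\\
x_l&\leftarrow-(1-\delta)x_l+x_{l-1}&&(2\le l\le k),\\
x_l&\leftarrow bx_{l-1}&&(k<l\le N).
\end{aligned}
$$
The box given by $|x_l|\le\delta^{1-l}$ for $l\le k$ and
$|x_l|\le\delta^{1-k}b^{l-k}$ for $l>k$ is invariant. Once $\delta\le1/2$,
the modulus of each diagonal entry of $B$ exceeds that of the other nonzero
entry in its column by at least $1/2$. So $\|B^{-1}\|\le2$, and the ring
belongs to $\D_N(K,b)$. Start at $e_1$ and update $x_1,\dots,x_k$ in this
order $n$ times. By induction,
$$
x_l=(\delta-1)^n\binom{n+l-2}{l-1}\qquad(1\le l\le k,\ n\ge1).
$$
For $n=\lceil1/\delta\rceil$ the number $|x_k|$ is at least a positive
constant times $\delta^{1-k}=b^{-\nu_N}$. \qed

\end{document}
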